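# Regression with Unmarked Waypoints: A Sharp Threshold at Which the Minimax Rate Jumps

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed waypoints are observations that lie exactly on a regression curve. We determine what they are worth when they are mixed into noisy data without being marked. The regression function lies in a Hölder ball of smoothness $s$ and radius $L$ on $[0,1]^d$, with $s>d$. The design is uniform, the errors have a regular density $\varphi$ such as the normal, and each of the $n$ responses is exact with probability $q/n$. These parameters are known.

We prove that there is a constant $\nu_c\in(0,\infty)$, depending only on $(s,d)$, such that $q_*=\{nL\varphi(0)/\nu_c\}^{d/(s+d)}$ is a sharp threshold. For every fixed $\eta\in(0,1)$, the minimax mean integrated squared error has order $n^{-2s/(2s+d)}$ when $q\le(1-\eta)q_*$, as if there were no waypoints. It has order $q^{-2s/d}$ when $q\ge(1+\eta)q_*$, as if all waypoints were marked. For a route with bounded second derivative, an arbitrarily small fixed percentage of additional waypoints takes the risk from order $n^{-4/5}$ to order $n^{-4/3}$. The same constant decides whether the waypoints can be shortlisted, and whether a Hölder graph can be detected in Poisson clutter. The constant is characterized variationally and is not evaluated.

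## 1. Introduction

Survey data for a road or railway can combine many noisy positions with a few whose values are known exactly. Du et al. (2026) describe this by an internal constraint model, in which a subset of the responses, the fixed waypoints, carries no error. Their adaptive Nadaraya–Watson estimator gives these responses extra weight, so it must be told which ones they are. In their applications, competing smoothers receive the waypoints as ordinary rows of the data, on the grounds that all methods then have the same information.

That comparison raises a basic question. Does the information lie in the exact values, or in the knowledge that they are exact? The question also arises whenever surveys of different grades are merged and their provenance is lost.

The two extreme cases are understood. For $s$-smooth functions of $d$ variables, $n$ noisy observations give squared error of order $n^{-2s/(2s+d)}$ (Stone 1982). A sample of $q$ exact observations gives $q^{-2s/d}$, even at random locations (Krieg and Sonnleitner 2024). DeVore et al. (2025) connect the two theories by letting a common noise level tend to zero. Hidden subsets of accurate observations have been studied for a mean (Liang and Yuan 2020; Compton and Valiant 2024) and for linear regression (Compton and Schramm 2026).

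The closest earlier work concerns detection. Arias-Castro et al. (2005) showed that the largest number of $n$ uniform points on one Hölder graph has order $n^{d/(s+d)}$. Arias-Castro et al. (2006, 2010) built tests that detect points planted on a graph once their number exceeds a large multiple of this order. Their thresholds for success and failure differ by a constant factor. The 2006 paper also raises the problem of estimating the curve and leaves it open.

We solve the estimation problem at the level of rates when $s>d$, for a uniform design and a regular error density, and we leave no constant factor between success and failure. Below a critical number of waypoints, no method obtains a better rate from them. Above it, marking them no longer improves the rate. All-or-nothing transitions are known in sparse linear models (Reeves et al. 2019). Here the quantity that jumps is the exponent of a nonparametric minimax rate. The proof also closes the constant gap in the detection problem, in its Poisson form with uniform abscissae and $s>d$.

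The difficulty is that the least favorable distribution of curves near the threshold is unknown, so its likelihood ratio cannot be computed. We use a dichotomy. If the smallest possible divergence from pure clutter is large on one finite window, a test on that window can be amplified into an optimal estimator. If it stays bounded, then slightly roughening the curve and slightly thinning the waypoints makes them invisible.

Section 2 sets up the model and defines the critical constant. Section 3 constructs the estimator, and Section 4 states the theorems. Sections 5 and 6 contain the conclusion and a discussion of scope and of the ideas borrowed. All proofs are in the Appendix.

## 2. Modelling

### 2.1 Estimation with unmarked waypoints

We observe $(X_i,Y_i)$, $i=1,\dots,n$, where
$$
Y_i=m(X_i)\quad(i\in\mathcal C),\qquad Y_i=m(X_i)+\varepsilon_i\quad(i\notin\mathcal C).
$$
The waypoint set $\mathcal C$ is **not observed**. Its expected size is $q$.

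Write $|\cdot|$ for the maximum norm on $\mathbb R^d$ and $\|\cdot\|_W$ for the supremum norm on a set $W$. Put $k=\lceil s\rceil-1$ and
$$
[f]_s=\sup_{x\ne x',\ |v|\le1}\frac{|\{D^kf(x)-D^kf(x')\}[v,\dots,v]|}{|x-x'|^{s-k}}.
$$
Let $\mathcal H$ consist of the $f\in C^k([0,1]^d)$ with $[f]_s\le L$ and $\|f\|_\infty\le L$. For $d=1$ and $s=2$, the first condition bounds the second derivative of the route. The minimax risk is
$$
\mathcal R(n,q)=\inf_{\hat m}\sup_{m\in\mathcal H}\mathbb E\int_{[0,1]^d}(\hat m-m)^2 .
$$

### 2.2 Treating waypoints as ordinary observations

Consider an estimator that is linear in the responses, with weights depending only on the design. Kernel smoothers, their data-sharpened versions and splines are of this type when their tuning is fixed. The risk of such an estimator depends on the centered error law only through its variance. It therefore equals the risk under normal errors of the same variance. For $q\le n/2$, Stone's lower bound applies, and the worst-case risk is at least of order $n^{-2s/(2s+d)}$. Any gain must come from a nonlinear method.

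### 2.3 The clutter model and the critical constant

Very near the curve, the noisy observations resemble homogeneous clutter of intensity $n\varphi(0)$. This suggests the following local model.

On a cube $W$, the *planted process* of $f$ with intensities $(a,\lambda)$ is the unlabeled union $\mathcal N\cup\mathcal E$. The clutter $\mathcal N$ is a Poisson process of intensity $\lambda$ on $W\times\mathbb R$. The set $\mathcal E$ consists of the points $(x,f(x))$, where $x$ runs through an independent Poisson process of intensity $a$ on $W$. Write $\mathbb P_f$ for the law of the union, $\mathbb P_\pi$ for its law when $f$ is random with distribution $\pi$, and $\mathbb Q$ for the law of $\mathcal N$.

The rescaling
$$
(x,y)\mapsto(a^{1/d}x,\ a^{s/d}y/L)\tag{1}
$$
divides $[f]_s$ by $L$ and changes the intensities to $(1,\nu)$, where $\nu=\lambda La^{-1-s/d}$. For intensities $(1,\nu)$ on $[0,R]^d$, define
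$$
\mathcal F_R=\{f:[f]_s\le1,\ \|f\|_\infty\le R^s\},\qquad
\mathcal K_R(\nu)=\inf_{\pi\text{ on }\mathcal F_R}\mathrm{KL}(\mathbb P_\pi\|\mathbb Q).
$$
Adding independent clutter cannot increase the Kullback–Leibler divergence, so $\mathcal K_R$ is nonincreasing in $\nu$. Set
$$
\nu_c=\inf\Big\{\nu>0:\limsup_{R\to\infty}\mathcal K_R(\nu)<\infty\Big\},\qquad
q_*=\Big(\frac{nL\varphi(0)}{\nu_c}\Big)^{d/(s+d)}.\tag{2}
$$

## 3. Block scoring for unmarked waypoints

### 3.1 Motivation: finitely many continuations

Tile a cube of side $r$ by $N$ cells of side $b$. On a cell $W$, take the degree-$k$ Taylor polynomial of $f$ at the center. Round its coefficient of index $\alpha$ to the nearest multiple of $Lb^{s-|\alpha|}/\binom{k+d}{d}$, where $|\alpha|$ is the total degree. Call the result $P^f_W$. If $[f]_s\le L$, then
$$
\|f-P^f_W\|_W\le Lb^s.
$$
We call $(P_W^f)_W$ the *code* of $f$. This is the construction of Kolmogorov and Tikhomirov (1961).

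By Taylor's theorem, $P_W^f$ determines the coefficients on an adjacent cell up to $O(Lb^{s-|\alpha|})$. Hence it has at most $e^{C_0}$ continuations, where $C_0$ depends only on $(s,d)$. The cost per cell of searching over curves is therefore bounded, however large the cells are. We need only a statistic whose evidence per cell exceeds this cost. Put $K=4(C_0+2)$.

### 3.2 The block score

Suppose $q\ge(1+\eta)q_*$. Choose $\epsilon>0$ so small that
$$
\nu:=(1-\epsilon)^{-s/d}(1+\eta)^{-1-s/d}\nu_c<\nu_c,
$$
and fix $R$ with $\mathcal K_R(\nu)>K+1$. Lemma 1 in the Appendix gives a bounded statistic $T$ of the points in $[0,R]^d\times[-R^s,R^s]$ such that
$$
\mathbb E_{\mathbb Q}e^T=1,\qquad \mathbb E_{\mathbb P_f}T\ge K+1\quad\text{for all }f\in\mathcal F_R.\tag{3}
$$
Neither $R$ nor $T$ depends on $n$. Set
$$
a=(1-\epsilon)q,\qquad b=Ra^{-1/d},\qquad \nu_n=(1-\epsilon)(n-q)\varphi(0)La^{-1-s/d}\le\nu .
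$$

For a cell $W$ of side $b$ and a polynomial $P$, define the score $T_{W,P}$ as follows. Take the points $(X_i,Y_i-P(X_i))$ with $X_i\in W$ and $|Y_i-P(X_i)|\le Lb^s$. Translate the cell to the origin, rescale by (1), add artificial clutter of intensity $\nu-\nu_n$, and evaluate $T$.

A function $f$, or its code, *passes* on a cube of $N$ cells if $\sum_WT_{W,P^f_W}\ge KN/2$.

### 3.3 Algorithm

The constants $A_0$ and $\bar r$ are fixed in Appendix A.2.

1. Keep a Poisson number of observations with mean $(1-\epsilon)n$. If this number exceeds $n$, output zero.
2. Compute a pilot $\tilde m$ by median-of-means on a fixed fine grid, rounded to finitely many possible values.
3. Cover $[0,1]^d$ by finitely many subcubes $Q_0$ of side $b$. For each, choose cubes $Q_0\subset\dots\subset Q_{j_1}\subset[0,1]^d$ of sides $r_j=2^jb$, with $\bar r/2<r_{j_1}\le\bar r$.
4. Among $f\in\mathcal H$ with $\|f-\tilde m\|_\infty\le A_0L\bar r^s/2$, choose one that passes on all of $Q_{j_1},\dots,Q_j$ with $j$ as small as possible. Use it as the estimate on $Q_0$. Use zero if there is no such function, and resolve overlaps by a fixed rule.

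The output can be projected in $L^2$ onto the functions in $\mathcal H$ that interpolate any waypoints that happen to be marked. This set is closed, convex and contains $m$. Smoothness and exact adherence to those points therefore cost no accuracy.

## 4. Asymptotic Properties

**Assumption 1 (Smoothness).** The numbers $d\ge1$, $s>d$ and $L>0$ are fixed, and $m\in\mathcal H$.

**Assumption 2 (Design and waypoints).** The $X_i$ are uniform on $[0,1]^d$. Each index belongs to $\mathcal C$ with probability $q/n$, where $q=q_n\in[0,n]$. All locations, memberships and errors are independent.

**Assumption 3 (Errors).** The errors have mean zero, finite variance and a fixed, bounded, positive density $\varphi$ that is continuous at zero. As $u\to0$,
$$
\int\frac{\{\varphi(y-u)-\varphi(y)\}^2}{\varphi(y)}\,dy=O(u^2).
$$

Normal, Laplace and logistic errors satisfy Assumption 3. Procedures may depend on $s,L,q$ and $\varphi$.

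**Theorem 1 (Sharp jump of the minimax rate).** *Under Assumptions 1–3, the constant $\nu_c$ in (2) is positive and finite. For every $\eta\in(0,1)$ and all large $n$,*
$$
\mathcal R(n,q)\asymp
\begin{cases}
n^{-2s/(2s+d)},&0\le q\le(1-\eta)q_*,\\[2pt]
q^{-2s/d},&(1+\eta)q_*\le q\le n,
\end{cases}
$$
*with constants depending only on $s,d,L,\varphi,\eta$. In the second case the algorithm of Section 3 attains the rate, and revealing $\mathcal C$ does not improve it.*

At the threshold the risk falls from order $n^{-2s/(2s+d)}$ to order $n^{-2s/(s+d)}$. For $d=1$ and $s=2$, marked waypoints improve the rate as soon as $q\gg n^{1/5}$. Unmarked waypoints do not improve it until $q$ reaches $\{nL\varphi(0)/\nu_c\}^{1/3}$, and then they give the whole improvement at once. The error law affects the threshold only through $\varphi(0)$.

A route can be made to respect the waypoints only if they can be located. The next theorem shows that this task has the same threshold.

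**Theorem 2 (Finding the waypoints).** *Under Assumptions 1–3, fix $\eta\in(0,1)$.*

*(a) Let $q\le(1-\eta)q_*$. Every data-dependent list $\hat{\mathcal C}$ with $\sup_{m\in\mathcal H}\mathbb E|\hat{\mathcal C}|=O(q_*)$ satisfies $\inf_{m\in\mathcal H}\mathbb E|\hat{\mathcal C}\cap\mathcal C|=o(q_*)$.*

*(b) Let $q\ge(1+\eta)q_*$. For every fixed $\epsilon>0$ there is a list with $\mathbb E|\hat{\mathcal C}|=O(q)$ and $\mathbb E|\hat{\mathcal C}\cap\mathcal C|\ge(1-\epsilon)q$, uniformly over $m\in\mathcal H$, for all large $n$.*

The last theorem concerns the clutter model itself.

**Theorem 3 (Sharp detection threshold).** *Let $s>d$. With intensities $(1,\nu)$ on $[0,R]^d$, test $\mathbb Q$ against $\{\mathbb P_f:f\in\mathcal F_R\}$. As $R\to\infty$, the minimax sum of the two error probabilities is $O(e^{-cR^d})$ for some $c>0$ if $\nu<\nu_c$. It tends to one if $\nu>\nu_c$.*

## 5. Conclusion

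Under Assumptions 1–3, unmarked waypoints either leave the minimax rate unchanged or give the same rate as marked waypoints, except in a window of relative width $o(1)$ around $q_*$. Between $n^{d/(2s+d)}$ and $q_*$, marking is what produces the gain in rate. Above $q_*$, the exact values suffice, although linear smoothers cannot exploit them when $q\le n/2$.

## 6. Discussion: Scope and related methods

We do not compute $\nu_c$, describe the critical window, or treat $s\le d$. The statistic $T$ comes from a minimax theorem and uses the model parameters, so the algorithm establishes attainability and is not a ready implementation. Waypoints imposed off the regression curve are outside the model.

Several ingredients have precedents.

- Scanning over compatible polynomial pieces is due to Arias-Castro et al. (2006, 2010). The choice of scale is in the spirit of Lepski (1990).
- Lemma 1 is a form of the duality behind growth-optimal e-variables (Grünwald et al. 2024).
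- Unpredictable paths (Benjamini et al. 1998) were used for detection lower bounds by Arias-Castro et al. (2008).
- Fractional moments are standard for directed polymers (Evans and Derrida 1992). Junk and Lacoin (2024) proved a sharpness theorem in that setting.
- The principle that noise and weak low-degree information can imply indistinguishability is studied in other models by Hsieh et al. (2026) and Chen and Li (2026).
- Lemma 5 adapts the area arguments of coding theory (Méasson et al. 2008).

## Appendix. Proofs

Constants $c,C$ may change from line to line. On a cube $W$ of side $r$, a function differs from its degree-$k$ Taylor polynomial at the center by at most $[f]_s(r/2)^s$. Equivalence of norms on polynomials then gives
$$
\|D^jf\|_W\le C\big(r^{-j}\|f\|_W+r^{s-j}[f]_s\big),\qquad j\le k.\tag{4}
$$
The *shear by $u$* is the map $(x,y)\mapsto(x,y+u(x))$. It preserves $\mathbb Q$ and carries $\mathbb P_f$ to $\mathbb P_{f+u}$. For every event $E$, data processing gives
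$$
\mathbb P(E)\log\{1/\mathbb Q(E)\}\le \mathrm{KL}(\mathbb P\|\mathbb Q)+\log2.\tag{5}
$$
We use the multivariate Mecke formula for Poisson processes (Last and Penrose 2017).

### A.1 The block statistic and detection

**Lemma 1.** *If $\mathcal K_R(\nu)>K+1$, there is a bounded statistic $T$ satisfying (3).*

*Proof.* Outside the box $[0,R]^d\times[-R^s,R^s]$ the process is independent clutter, which can be discarded without changing the divergence. Finite configurations in the box form a Polish space. The Donsker–Varadhan formula gives
$$
\mathcal K_R(\nu)=\inf_\pi\sup_T\{\mathbb E_{\mathbb P_\pi}T-\log\mathbb E_{\mathbb Q}e^T\},
$$
where $T$ ranges over bounded continuous functions.

The class $\mathcal F_R$ is compact in the supremum norm, so the priors form a weakly compact convex set. The expression in braces is affine and continuous in $\pi$, and concave and continuous in $T$. Sion's (1958) minimax theorem lets us exchange the infimum and supremum. Choose $T$ whose value exceeds $K+1$ for all $\pi$, and subtract $\log\mathbb E_{\mathbb Q}e^T$. ∎

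We next count codes. Fix $m$ with $[m]_s\le L$, a constant $A$, and a cube $Q$ of side $r$ with $N$ cells. Consider all $f$ with $[f]_s\le L$ and $\|f-m\|_Q\le ALr^s$. By (4), each rounded coefficient on the first cell has at most $C_A(r/b)^s$ possible values. Continuing through adjacent cells shows that
$$
\text{the number of codes of such }f\text{ is at most }C_AN^Ce^{C_0N}.\tag{6}
$$

*Proof of Theorem 3 for $\nu<\nu_c$.* We use only that $\mathcal K_{R_0}(\nu)>K+1$ for some $R_0$. Take $T$ from Lemma 1 for $R_0$. Tile a subcube of $[0,R]^d$ by $N=\lfloor R/R_0\rfloor^d$ cells of side $R_0$. Define scores with $L=1$ and no artificial clutter, and reject if some $f\in\mathcal F_R$ passes.

The scores of a fixed code are independent across cells. Under $\mathbb Q$, (3), (6) and Markov's inequality bound the rejection probability by $CN^Ce^{C_0N-KN/2}$. Under $\mathbb P_f$, each score of the code of $f$ has mean at least $K+1$, because $f-P_W^f$ is a translate of a member of $\mathcal F_{R_0}$. By Hoeffding's inequality, $f$ fails with probability at most $e^{-cN}$. ∎

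*Proof that $\nu_c>0$.* For $R_0=1$, the box is nonempty with probability at least $1-e^{-1}$ under every $\mathbb P_\pi$, and at most $2\nu$ under $\mathbb Q$. By (5), $\mathcal K_1(\nu)>K+1$ for small $\nu$. For such $\nu$ the preceding test applies, and (5) then gives $\mathcal K_R(\nu)\to\infty$. ∎

### A.2 Estimation above the threshold

We use the notation of Section 3. Finiteness of $\nu_c$ is proved independently in A.3. Step 1 fails with probability at most $e^{-cn}$ and the loss is bounded, so we may treat the data as a Poisson process. Scores on different cells are then independent.

**The scores.** There is a constant $\tau>0$ such that, when $Lb^s\le\tau$ and $\deg P\le k$,
$$
\begin{aligned}
\mathbb E T_{W,P}&\ge K&&\text{if }\|m-P\|_W\le Lb^s,\\
\mathbb E e^{T_{W,P}}&\le2&&\text{if }Lb^s<|m-P|\le\tau\text{ throughout }W.
\end{aligned}\tag{7}
$$
In both cases the retained region lies within vertical distance $2\tau$ of the graph of $m$. After rescaling, the noisy points there have intensity $\nu_n\varphi(y-m(x))/\varphi(0)$. Replacing this intensity by $\nu_n$ changes the law in total variation by at most
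$$
2\nu R^{s+d}\sup_{|u|\le2\tau}|\varphi(u)/\varphi(0)-1|.
$$
After the replacement, the input to $T$ has law $\mathbb P_f$ with $f\in\mathcal F_R$ in the first case, and law $\mathbb Q$ in the second. Since $T$ is bounded, (3) gives (7) for small $\tau$.

**Codes that touch the curve.** Put $\alpha_0=K/(4\|T\|_\infty)$. Say that a cell *touches* if $|m-P^f_W|\le Lb^s$ somewhere on it. We claim that there are constants $A_0,j_0$ such that, for $f\in\mathcal H$ and $j\ge j_0$,
$$
\text{a fraction at least }\alpha_0\text{ of the cells of }Q_j\text{ touch}
\ \Longrightarrow\ \|f-m\|_{Q_j}\le A_0Lr_j^s.\tag{8}
$$

Let $P$ be the Taylor polynomial of $f-m$ on $Q_j$, so that $\|f-m-P\|_{Q_j}\le Lr_j^s$. Each touching cell contains a point where $|P|\le3Lr_j^s$. By (4), $|P|\le3Lr_j^s+C2^{-j}\|P\|_{Q_j}$ throughout that cell.

The Remez inequality of Brudnyi and Ganzburg (1973) bounds the supremum of a degree-$k$ polynomial on a cube by $C(k,d,\alpha_0)$ times its supremum on any subset of relative measure at least $\alpha_0$. Apply it to the union of touching cells. For large $j$ the term $C2^{-j}\|P\|_{Q_j}$ is absorbed, which proves (8).

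Fix $\bar r\le1$ with $A_0L(2\bar r)^s\le\tau/2$, and take $n$ so large that $Lb^s\le\tau/2$. Choose the pilot grid fine enough and its groups of large enough constant size. Chebyshev's and Hoeffding's inequalities then give $\|\tilde m-m\|_\infty\le A_0L\bar r^s/2$, except with probability $Ce^{-cn}$.

**Misleading codes.** Let $N=2^{jd}$. Call a code on $Q_j$ *misleading* if it has fewer than $\alpha_0N$ touching cells and comes from some $f\in\mathcal H$ with $\|f-m\|_{Q_j}\le A_0L(2r_j)^s$. These codes form a deterministic family.

The touching cells of a misleading code contribute at most $KN/4$ to its score. The second line of (7) applies to all its other cells. It therefore passes with probability at most $2^Ne^{-KN/4}$. By (6) and the choice of $K$, the probability that any misleading code passes is at most $Ce^{-N}$. The first line of (7) and Hoeffding's inequality show that $m$ fails on $Q_j$ with probability at most $e^{-cN}$.

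**The risk.** For $j_0\le j\le j_1$, let $\Omega_j$ be the event that the pilot is accurate and that, at every level from $j$ to $j_1$, the function $m$ passes and no misleading code passes. Then
$$
\mathbb P(\Omega_j^c)\le Ce^{-c2^{jd}}+Ce^{-cn}.
$$
On $\Omega_j$, the chosen function $\hat f$ passes at all these levels, because $m$ is a candidate. Initially $\|\hat f-m\|_\infty\le A_0L(2r_{j_1})^s$. Applying (8) successively at levels $j_1,\dots,j$ gives $\|\hat f-m\|_{Q_j}\le A_0Lr_j^s$. The error never exceeds $2L\le Cr_{j_1}^s$. Consequently,
$$
\mathbb E\|\hat f-m\|_{Q_0}^2\le Cb^{2s}\Big(1+\sum_{j\ge j_0}2^{2sj}e^{-c2^{jd}}\Big)+Ce^{-cn}\le Cq^{-2s/d}.
$$
The selection depends on finitely many pilot values and codes, so it can be made measurable. Averaging over the artificial randomness does not increase the risk.

**The matching lower bound.** Reveal $\mathcal C$. Place independent binary bumps of height $cr^s$ on a grid of side $r\asymp c'q^{-1/d}$. Changing one bump changes the sample law by squared Hellinger distance at most $2qr^d+Cnr^{2s+d}$, by Assumption 3. For $q\ge q_*$, small $c'$ and large $n$, this is small. Assouad's lemma gives risk at least $cq^{-2s/d}$. This proves the second case of Theorem 1.

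*Proof of Theorem 2(b).* Let $\hat m_{-i}$ be the estimator computed without observation $i$. Its risk is $O(q^{-2s/d})$, by the result above with $\eta/2$. List $i$ if $|Y_i-\hat m_{-i}(X_i)|\le Aq^{-s/d}$. A waypoint is missed with probability at most $C/A^2$. The expected number of listed noisy observations is at most $2A\|\varphi\|_\infty nq^{-s/d}=O(q)$. Take $A$ large. ∎

### A.3 An unpredictable smooth function

**Lemma 2.** *There are $z,\gamma\in(0,1)$, depending only on $(s,d)$, with the following property. For $R\ge8$ there are a random $\xi\in\mathcal F_R$ and a positive measurable function $w$ on the nonempty finite sets $A\subset[0,R]^d$ such that $(\xi(x))_{x\in A}$ has a density bounded by $w(A)$. If $\mathcal X$ is a unit Poisson process on $[0,R]^d$, then*
$$
Z:=\sum_{\emptyset\ne A\subset\mathcal X}z^{|A|}w(A)\quad\text{satisfies}\quad\mathbb EZ^\gamma\to0\quad(R\to\infty).
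$$

*Proof.* Put $\beta=(s-d)/4$ and
$$
e_1=2s-1-2\beta,\qquad e_2=s+\beta,\qquad e_3=s-\beta.
$$
Then $e_1>e_2>e_3>d$. Choose $\gamma\in(d/e_1,d/e_2)$.

**Construction.** Let $\psi$ be smooth, equal to one for $|x|\le3/2$ and zero for $|x|\ge2$. For each dyadic cube $Q$ of side $\ell\le R$ and center $c_Q$ that meets $[0,R]^d$, put $\psi_Q(x)=\psi((x-c_Q)/\ell)$. Define
$$
\xi(x)=\sum_Qh(\ell)\psi_Q(x)\Big\{U_{Q,0}+\sum_{i=1}^dU_{Q,i}\frac{x_i-c_{Q,i}}{\ell}\Big\},\qquad
h(\ell)=c_0\ell^s\min(\ell,\ell^{-1})^\beta,
$$
where the $U_{Q,i}$ are independent and uniform on $[-\frac12,\frac12]$. At each scale the supports have bounded overlap. One scale thus contributes at most $Ch(\ell)$ to the supremum norm and $Ch(\ell)\ell^{-s}$ to the seminorm. Summing over scales shows that $\xi\in\mathcal F_R$ if $c_0=c_0(s,d)$ is small.

**Density bound.** Given $A$, choose a maximal family of ordered pairs $(x,x')$ in $A$ with $0<|x-x'|\le1$ whose *leaders* $x$ are more than $7$ apart. These pairs are disjoint. Arrange $A$ into blocks in the following order.

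1. The chosen pairs.
2. As singletons, the other points within distance $7$ of the leader of a chosen pair.
3. As singletons, all remaining points.

A singleton is its own leader. For each block, let $\delta$ be the minimum of $R$ and the distance from its leader to the earlier blocks. Then $\delta>6$ for type 1 and $\delta\le7$ for type 2. By maximality, $\delta>1$ for type 3.

Assign to the block a dyadic cube $Q$ that contains its leader and has side $\ell\in(\delta/6,\delta/3]$. The function $\psi_Q$ equals one on this block and zero on all earlier blocks. In particular, the assigned cubes are distinct.

For a singleton, select $U_{Q,0}$. For a pair, select also $U_{Q,i}$, where $|x_i-x'_i|=|x-x'|$. Given the unselected coefficients, $(\xi(x))_{x\in A}$ is an affine function of the selected ones, with a block triangular matrix. The diagonal blocks have absolute determinants $h(\ell)$ for singletons and $h(\ell)^2|x-x'|/\ell$ for pairs. The density is therefore at most the product, over blocks of the three types, of
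$$
C\delta^{-e_1}|x-x'|^{-1},\qquad C\delta^{-e_2},\qquad C\delta^{-e_3}.\tag{9}
$$
Let $w(A)$ be the smallest such product over the admissible arrangements.

**A forest bound.** Call a block a *root* if $\delta=R$. Otherwise attach it to an earlier point at distance $\delta$ from its leader. This produces a forest. Pairs attach only to pairs. Type 2 blocks are never roots, and they attach only to points of types 1 and 2. We bound $w(A)$ by summing the products (9) over all such forests, retaining the stated ranges of $\delta$.

The following general estimate will be used three times. Suppose root weights have total integral at most $\rho$. Suppose also that the weight of a child, integrated over its position, is at most $1/e$ for every position of its parent. Sum over forests on $j$ new labeled vertices, allowing attachment to $v$ fixed vertices. Integrate, divide by $j!$, and sum over $j\ge0$. The result is at most
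$$
\exp(e\rho+v).\tag{10}
$$
To see this, let $t_i$ bound the total weight of the descendants of one vertex up to depth $i$. The exponential formula gives $t_0=1$ and $t_{i+1}\le\exp(t_i/e)$, so $t_i\le e$ for all $i$. Each fixed vertex contributes at most $e$, and the roots contribute at most $\exp(e\rho)$.

**Summation.** Write $Z=Z'+Z''$, where $Z'$ contains the sets with no two points within distance one. For small $z$, the type 3 child weight $zC\delta^{-e_3}1_{\delta>1}$ has integral at most $1/e$, since $e_3>d$. The root integral is at most $\rho_3=CR^{d-e_3}$. The Mecke formula and (10) give
$$
\mathbb EZ'\le e^{e\rho_3}-1\to0.
$$

Next, $Z''\le\sum_Fu(F)Z_3(F)$. Here $F$ runs over forests of type 1 and type 2 blocks in $\mathcal X$ with at least one pair, and $u(F)$ is the weight of $F$, including the factors $z$. The term $Z_3(F)$ is the total weight of its type 3 extensions by the remaining points. Let $|F|$ be the number of points in $F$. For fixed $F$, (10) gives $\mathbb EZ_3(F)\le\exp(e\rho_3+|F|)$. Subadditivity of $x^\gamma$, the Mecke formula and Jensen's inequality yield
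$$
\mathbb E(Z'')^\gamma\le e^{e\rho_3}\,\mathbb E\sum_F\{e^{|F|}u(F)\}^\gamma.
$$

Integrate the type 2 points first. Their child weight $(ezC)^\gamma\delta^{-\gamma e_2}1_{\delta\le7}$ has integral at most $1/e$ for small $z$, since $\gamma e_2<d$. By (10), they contribute at most $e^2$ per pair.

Now regard each pair as one vertex. Its weight is at most $Cz^{2\gamma}\delta^{-\gamma e_1}|x-x'|^{-\gamma}$ on $\delta>6$, $|x-x'|\le1$. Since $\gamma e_1>d$ and $\gamma<d$, its child integral is at most $1/e$ for small $z$. The root integral is at most $\rho_1=CR^{d-\gamma e_1}$. Hence
$$
\mathbb E(Z'')^\gamma\le e^{e\rho_3}(e^{e\rho_1}-1)\to0.
$$
Finally, $\mathbb EZ^\gamma\le(\mathbb EZ')^\gamma+\mathbb E(Z'')^\gamma\to0$. ∎

**Lemma 3.** *If $\nu\ge1/z$, then $\mathcal K_R(\nu)\to0$. In particular, $\nu_c<\infty$.*

*Proof.* Use the law of $\xi$ as the prior. For a finite set $A$ of points $(x,y)$, let $\rho(A)$ be the joint density of the values $\xi(x)$ at the heights $y$, with $\rho(\emptyset)=1$. By the Mecke formula, the likelihood ratio at a configuration $\omega$ is
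$$
\Lambda(\omega)=e^{-R^d}\sum_{A\subset\omega}\nu^{-|A|}\rho(A).
$$
Integrating out heights marginalizes $\rho$. The Mecke formula therefore also gives, almost surely,
$$
\mathbb E\{\Lambda(\mathcal N\cup\mathcal E)\mid\mathcal E\}=\sum_{A\subset\mathcal E}\nu^{-|A|}\rho(A)\le1+Z.
$$
By Jensen's inequality,
$$
\mathcal K_R(\nu)\le\mathbb E\log\Lambda(\mathcal N\cup\mathcal E)\le\mathbb E\log(1+Z)\le\gamma^{-1}\mathbb EZ^\gamma\to0.\qquad∎
$$

### A.4 From bounded divergence to invisibility

Lemma 3 needs heavy clutter. The next lemma works at every clutter level at which the divergence is bounded, and this is what makes the threshold sharp.

**Lemma 4.** *Fix $\nu,\epsilon>0$, $B<\infty$ and $t_0\in(0,1)$. Let $g$ be a random continuous function on a subcube $V\subset[0,R]^d$. Suppose its planted process with intensities $(1,\nu)$ has divergence at most $B$ from $\mathbb Q$. Let $u$ be deterministic and continuous, and let $\xi$ from Lemma 2 be independent of $g$.*

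*Then, for $0\le t\le t_0$, the planted process of $g+u+\epsilon\xi$ on $V$ with intensities $(t,\nu)$ is within total variation $o(1)$ of $\mathbb Q$ as $R\to\infty$. The convergence is uniform in $V,g,u,t$.*

*Proof.* Let $\mathcal N\cup\mathcal E$ be the planted process of $g+u+\epsilon\xi$ with intensities $(1,\nu)$, and call its law $\mathbb P$. Shear invariance and convexity give $\mathrm{KL}(\mathbb P\|\mathbb Q)\le B$. The heights above any finite set $A$ have density at most $\epsilon^{-|A|}w(A)$. We extend $w$ to sets of points $(x,y)$ through their abscissae.

Let $F$ be a statistic with $|F|\le1$. Define $G(\omega)$ as the expectation of $F$ after retaining each point of $\omega$ with probability $t$ and adding clutter of intensity $(1-t)\nu$. It suffices to prove, uniformly in $F$, that
$$
\mathbb E|G(\mathcal N\cup\mathcal E)-G(\mathcal N)|\to0.\tag{11}
$$

We use two standard facts about the Poisson chaos expansion $F=\sum_jF_j$ in $L^2(\mathbb Q)$ (Last 2016). The first is Mehler's formula, $G=\sum_jt^jF_j$. For the second, define
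$$
\nabla_A\Phi(\omega)=\sum_{A'\subset A}(-1)^{|A\setminus A'|}\Phi(\omega\cup A').
$$
If $\Phi$ has chaos degree at most $p$, then
$$
\nu^j\int\mathbb E\{\nabla_{\{v_1,\dots,v_j\}}\Phi(\mathcal N)\}^2\,dv_1\cdots dv_j\le p^j\,\mathbb E\Phi(\mathcal N)^2,\tag{12}
$$
and the integral is zero for $j>p$.

**High degrees.** Take $\Phi=\sum_{j\le p}t^jF_j$. Then $\|\Phi\|_2\le1$ and $\|G-\Phi\|_2\le t_0^p$. The event $|G-\Phi|>t_0^{p/2}$ has $\mathbb Q$-probability at most $t_0^p$. By (5), its $\mathbb P$-probability is at most $(B+\log2)/\{p\log(1/t_0)\}$. Thus $G-\Phi\to0$ in probability under both laws as $p\to\infty$, uniformly in $R$.

**Low degrees.** Fix $p$. Möbius inversion gives $\Phi(\mathcal N\cup\mathcal E)=\sum_{A\subset\mathcal E}\nabla_A\Phi(\mathcal N)$. Terms with $|A|>p$ vanish almost surely, because tuples of planted points have densities. By Cauchy–Schwarz,
$$
|\Phi(\mathcal N\cup\mathcal E)-\Phi(\mathcal N)|^2\le
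\Big(\sum_Aw(A)\Big)\Big(\sum_A\frac{\{\nabla_A\Phi(\mathcal N)\}^2}{w(A)}\Big),
$$
where both sums run over $A\subset\mathcal E$ with $1\le|A|\le p$.

The first factor is at most $z^{-p}Z$, which tends to zero in probability by Lemma 2. By the density bound and (12), the second factor has mean at most
$$
\sum_{j\ge1}\frac1{j!}\Big(\frac p{\epsilon\nu}\Big)^j\le e^{p/(\epsilon\nu)}.
$$
The product therefore tends to zero in probability, uniformly. Let $R\to\infty$ and then $p\to\infty$. Since $|G|\le1$, (11) follows. ∎

*Proof of Theorem 3 for $\nu>\nu_c$.* Choose $\epsilon\in(0,1)$ with $\nu'=(1-\epsilon)^{2+s/d}\nu>\nu_c$. Apply the map (1) with $a=(1-\epsilon)^{-1}$ and $L=1-\epsilon$. The intensities $(1,\nu)$ become $(1-\epsilon,\nu')$. The class becomes $(1-\epsilon)^{-1}\mathcal F_{R'}$, where $R'=a^{1/d}R$.

By (2), there is a random $g\in\mathcal F_{R'}$ with bounded divergence at intensities $(1,\nu')$. The function $g+\epsilon\xi$ belongs to the rescaled class. Lemma 4 with $t=1-\epsilon$ shows that its planted process approaches $\mathbb Q$ in total variation. ∎

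### A.5 Conditioning on the data outside a window

For estimation, the waypoints in a window must remain invisible when all the data outside it are known.

Let $H$ be a point process, or a tuple of them, and let $S$ be a random element. Write $\mathsf D(H\mid S)$ for the expected divergence of the conditional law of $H$ given $S$ from the corresponding law of independent pure clutter. This quantity obeys the chain rule, and
$$
\mathsf D(H\mid S)=\mathsf D(H)+I(H;S),
$$
where $I$ is mutual information. It increases under further conditioning. It is therefore superadditive over disjoint regions. Write $H_U$ for the restriction of $H$ to $U\times\mathbb R$.

**Lemma 5.** *Let $J$ be a positive integer. Let $H$ and $H^+$ be planted processes of a random function $g$, with intensities $(a,\lambda)$ and $(1+1/J)(a,\lambda)$, independent of $S$ given $g$. Put $\Delta(U)=\mathsf D(H_U\mid S,H_{U^c})$. Then $\Delta$ is increasing in $U$, and for disjoint Borel sets $U_i$,*
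$$
\sum_i\Delta(U_i)\le J\{\mathsf D(H^+)+I(g;S)\}.
$$

*Proof.* Monotonicity follows from the chain rule. Given $(g,S)$, take independent planted processes $H^0,\dots,H^J$ with intensities $(a/J,\lambda/J)$. Realize $H$ as the union of $H^1,\dots,H^J$, and $H^+$ as the union of all of them. Then
$$
\Delta(U)\le\sum_{j=1}^J\mathsf D\big(H_U^j\mid S,H^{1:J}_{U^c},H_U^{1:j-1}\big)\le J\,\mathsf D(H_U^0\mid S,H^{1:J}).
$$
The first inequality uses further conditioning, data processing and the chain rule. For the second, replace $H^j_U$ by $H^0_U$, which has the same conditional law, and condition further.

By superadditivity and the chain rule,
$$
\sum_i\Delta(U_i)\le J\,\mathsf D(H^0\mid S,H^{1:J})\le J\,\mathsf D(H^{0:J}\mid S).
$$
Under both the planted and the clutter law, the tuple $H^{0:J}$ arises from $H^+$ by independent uniform labeling. So $\mathsf D(H^{0:J}\mid S)=\mathsf D(H^+\mid S)\le\mathsf D(H^+)+I(g;S)$. ∎

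We now return to the regression model. Choose $r=r_n$ with
$$
1/r\in\mathbb N,\qquad q_*r^d\to\infty,\qquad nr^{2s+d}\to0.\tag{13}
$$
Partition $[0,1]^d$ into $N=r^{-d}$ windows $W$ of side $r$.

**Lemma 6.** *Suppose $q\le(1-\eta)q_*$. Fix $\epsilon\in(0,1)$ and an integer $M\ge2$. Let $W^\circ\subset W$ be the concentric cube of volume $(1-\epsilon)r^d$. There is $c_1>0$ such that, with $\delta=c_1r^s$ and for large $n$, one can construct a random $m\in\mathcal H$, a random function $g_0$, and labels $\theta_W$ uniform on $\{1,\dots,M\}$ with these properties.*

*(i) For every $W$, $|m-g_0-5\delta\theta_W|\le2\delta$ on $W^\circ$.*

*(ii) For all but $\epsilon N$ windows, the $M$ conditional laws of $(g_0,(X_i,Y_i)_{i\le n})$ given $\theta_W$ are within total variation $\epsilon$ of one another.*

*Proof.* **Step 1: a curve with bounded divergence.** Put $a=(1-\eta/2)q_*$ and $\lambda=n\varphi(0)$. Choose $J$ so large that
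$$
t_0:=\frac{(1+1/J)(1-\eta)}{1-\eta/2}<1,\qquad
\nu':=\frac{(1-1/J)\,\nu_c}{(1+1/J)^{s/d}(1-\eta/2)^{1+s/d}}>\nu_c.
$$
Intensities $(1+1/J)(a,\lambda)$ and radius $(1-1/J)L$ rescale to clutter level $\nu'$. By (2), there is a random $g\in(1-1/J)\mathcal H$ with $\mathsf D(H^+)=O(1)$, in the notation of Lemma 5.

In each window, let $V_0$ be the concentric cube of volume $(1-\epsilon/2)r^d$. Let $\psi_W$ be a rescaled copy of a fixed smooth cutoff with values in $[0,1]$, equal to one on $W^\circ$ and supported inside $V_0$. Choose $c_1$ so small that $[\sum_W5\delta\theta_W\psi_W]_s\le L/(2J)$ for all labels.

Let $g_0$ be the element nearest to $g$ in a uniform $\delta$-net of $\mathcal H$. The net can be chosen with logarithmic size at most $C\delta^{-d/s}\le CN$ (Kolmogorov and Tikhomirov 1961).

**Step 2: reducing the noise to clutter.** We may give the observer a Poisson sample of mean size $(1+1/J)n$. With probability $1-o(1)$, a sample of size $n$ can be drawn from it. Its waypoints have intensity $ta$ for some $t\le t_0$. Under regression function $f$, its noisy points have intensity $n'\varphi(y-f(x))$, where $n'=(1+1/J)(n-q)$.

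Let $\Sigma=\{(x,y):|y-g_0(x)|\le(5M+2)\delta\}$. For $f$ with graph in $\Sigma$, put
$$
\mu_f(x,y)=n'\varphi(y-f(x))-\lambda1_\Sigma(x,y).
$$
Since $q=o(n)$, $\delta\to0$ and $\varphi$ is continuous at zero, $\mu_f\ge cn\varphi(y-f(x))$ for large $n$. The sample is thus the union of two independent parts:

- the planted process of $f$ with intensities $(ta,\lambda)$, restricted to $\Sigma$;
- a Poisson process of intensity $\mu_f$, which we call the *remainder*.

Over a region $U$, the divergence between the remainders for $f$ and $g_0$ is at most
$$
\int_{U\times\mathbb R}\frac{(\mu_f-\mu_{g_0})^2}{\mu_{g_0}}\le Cn\delta^2\,\mathrm{vol}(U),\tag{14}
$$
by Assumption 3.

Let $S$ consist of $g_0$ and a remainder of intensity $\mu_g$. By (13) and (14), $I(g;S)\le CN+Cn\delta^2\le CN$. Lemma 5 now gives
$$
\sum_i\Delta(U_i)\le C_1N\quad\text{for all disjoint }U_i.\tag{15}
$$

**Step 3: choosing a shell.** Put $C_2=2C_1/\epsilon$, and fix an integer $n_0$ with $2\sqrt{C_2/n_0}<\epsilon/2$. In each window, take concentric cubes $V_0\subset V_1\subset\dots\subset V_{n_0}=W$ with equally spaced sides.

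Apply (15) once to the windows and once to all the shells $V_{i+1}\setminus V_i$. For all but $\epsilon N$ windows, there are consecutive cubes $V\subset V'$ such that
$$
\Delta(W)\le C_2,\qquad\Delta(V'\setminus V)\le C_2/n_0.\tag{16}
$$
Call these windows *good*. In the others, choose consecutive cubes arbitrarily. All these choices are deterministic.

Let $\chi_W$ be a smooth cutoff with values in $[0,1]$, equal to one on $V$ and supported inside $V'$, obtained by rescaling one of $n_0$ fixed functions. Let the $\xi_W$ be independent copies of the field in Lemma 2 with $R=ra^{1/d}$, transported to $W$ by the inverse of (1). Then $[\xi_W]_s\le L$ and $\|\xi_W\|_W\le Lr^s$. Take the labels and fields mutually independent and independent of $(g,S,H)$. Define
$$
u_W=5\delta\theta_W\psi_W+\epsilon'\chi_W\xi_W,\qquad m=g+\sum_Wu_W.
$$
By (4) and the product rule, a small constant $\epsilon'>0$ ensures that $\sum_W\epsilon'\chi_W\xi_W$ has seminorm at most $L/(2J)$ and supremum at most $\delta$. For large $n$ we then have $m\in\mathcal H$, its graph lies in $\Sigma$, and (i) holds.

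**Step 4: erasing one label.** Fix a good window and a value of $\theta_W$. Put $\mathcal G=(S,H_{(V')^c})$. Form $\tilde H$ from $H_{V'}$ by shearing by $u_W$, retaining each point with probability $t$, and adding clutter of intensity $(1-t)\lambda$. This is the planted process of $m$ on $V'$ with intensities $(ta,\lambda)$. We claim that
$$
\mathrm{TV}\big(\mathrm{law}(\mathcal G,\tilde H),\ \mathrm{law}(\mathcal G)\otimes\mathbb Q\big)\le\sqrt{C_2/n_0}+o(1).\tag{17}
$$

By (16) and Pinsker's inequality, replacing $H_{V'\setminus V}$ by independent clutter changes the law of $(S,H)$ by at most $\sqrt{C_2/n_0}$. After this replacement, the shell part of $\tilde H$ is clutter independent of everything else, because every shear preserves $\mathbb Q$.

It remains to treat $V$. Given $\mathcal G$, the process $H_V$ is planted, with prior equal to the conditional law of $g$. Moreover,
$$
\mathsf D(H_V\mid\mathcal G)\le\Delta(V')\le\Delta(W)\le C_2.
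$$
So its conditional divergence exceeds $B$ with probability at most $C_2/B$. On $V$ we have $\chi_W=1$, and $\xi_W$ is independent of $(g,\mathcal G)$. After rescaling by (1), the clutter level $\lambda La^{-1-s/d}$ is a constant and $R=ra^{1/d}\to\infty$. Apply Lemma 4 conditionally on $\mathcal G$, and then let $B\to\infty$. This proves (17).

Finally, we build the sample from $(\mathcal G,\tilde H)$.

- Outside $V'$, thin $H$ and add clutter as above, restrict to $\Sigma$, and add the remainder contained in $S$. This is a sample with regression function $g$. Shear it by the perturbations of the other windows. None of these operations involves $\theta_W$ or $\xi_W$.
- Inside $V'$, restrict $\tilde H$ to $\Sigma$ and add a fresh remainder of intensity $\mu_m$. By (13) and (14), replacing $\mu_m$ by $\mu_{g_0}$ costs total variation $O(\sqrt{n\delta^2r^d})=o(1)$.

For every value of $\theta_W$, the joint law of $g_0$ and the sample is therefore within $\sqrt{C_2/n_0}+o(1)$ of one common law. This proves (ii). ∎

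### A.6 Estimation and identification below the threshold

*Proof of the first case of Theorem 1.* The errors, including those equal to zero, are centered with bounded variance. The upper bound is thus the classical one (Stone 1982). It is attained by polynomial least squares on cubes of side of order $n^{-1/(2s+d)}$, clipped to $[-L,L]$.

For the lower bound, apply Lemma 6 with $M=2$ and $\epsilon=1/4$. Given an estimator $\hat m$, guess $\theta_W=2$ if $\hat m>g_0+7.5\delta$ on at least half of $W^\circ$, and guess $\theta_W=1$ otherwise. By (i), a wrong guess forces $|\hat m-m|\ge\delta/2$ on half of $W^\circ$. By (ii), the guess is wrong with probability at least $3/8$ in at least three quarters of the windows. Hence
$$
\mathcal R(n,q)\ge cr^{2s}\quad\text{for large }n,\tag{18}
$$
along every sequence satisfying (13).

Suppose $\mathcal R(n,q_n)=o(n^{-2s/(2s+d)})$ along a subsequence with $q_n\le(1-\eta)q_*$. Let $r_nn^{1/(2s+d)}\to0$ so slowly that (13) holds and $\mathcal R(n,q_n)=o(r_n^{2s})$. This contradicts (18). The lower bound follows, uniformly in $q$. ∎

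*Proof of Theorem 2(a).* Suppose $\mathbb E|\hat{\mathcal C}|\le Aq_*$ for every $m\in\mathcal H$. Use the prior of Lemma 6 with arbitrary $\epsilon$ and $M$. Let $Z_{W,\theta}$ count the listed observations with
$$
X_i\in W^\circ,\qquad|Y_i-g_0(X_i)-5\delta\theta|\le2\delta.
$$
These regions are disjoint, so $\sum_{W,\theta}\mathbb EZ_{W,\theta}\le Aq_*$.

Put $v=q_*r^d$, and let $n_W$ be the number of waypoints in $W$. By (i), the number of listed waypoints in $W^\circ$ is at most
$$
\min(Z_{W,\theta_W},2v)+(n_W-2v)_+.
$$
The second term has mean at most $\sqrt v=o(v)$. For a window satisfying (ii), the first has mean at most $M^{-1}\sum_\theta\mathbb EZ_{W,\theta}+2\epsilon v$. The exceptional windows and the sets $W\setminus W^\circ$ contain at most $2\epsilon q_*$ waypoints on average. Summing gives
$$
\inf_{m\in\mathcal H}\mathbb E|\hat{\mathcal C}\cap\mathcal C|\le\{A/M+4\epsilon+o(1)\}q_*.
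$$
Since $M$ and $\epsilon$ were arbitrary, the left side is $o(q_*)$. ∎
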